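# Boundary control of semilinear elliptic equations – a short proof of existence

Claude

*Autonomous unpublished manuscript*

**Abstract:** An elliptic boundary control problem with a scalar, box-constrained control is considered. The boundary nonlinearity is Lipschitz continuous and nonincreasing in the state. Eppler and Unger proved solvability when the objective is a continuous functional of the state alone. They also admitted a convex continuous control cost when the nonlinearity is affine in the control. We derive both results from one passage to the limit in $H^1$. A truncation estimate makes the convergence uniform, and a monotone recursion supplies the control. No Hölder estimate and no measurable selection theorem is used.

**Keywords:** boundary control, semilinear elliptic equations, existence theory, truncation method

## 1. Introduction

When a control enters a state equation nonlinearly, the weak limit of a minimizing sequence of controls need not be optimal. Eppler and Unger (1997) showed, for a class of semilinear elliptic boundary control problems, that the set of states is nevertheless compact in $C(\overline\Omega)$. Every continuous functional of the state therefore attains its minimum (their Lemma 4.1 and Theorem 4.2). By a second argument they treated equations affine in the control, with a convex control cost (their Lemma 4.2 and Theorem 4.1).

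Their compactness proof has three parts. Quoted Hölder estimates, combined with interpolation and bootstrapping, give uniformly convergent states. A separation argument locates the weak limit of the boundary terms. Finally, the lemma of Filippov (1962) selects a control. The same pattern of Hölder bounds, convex closure and measurable selection appears in recent work, for instance in Kenne, Mophou and Warma (2023) for fractional equations.

In this paper we identify the limit first and prove uniform convergence afterwards. Once the state is frozen at its weak $H^1$ limit, the possible boundary terms form an order interval of $L_2(\Gamma)$, which is weakly compact. So the limit is a state, and it only remains to estimate the difference of two states. There the source term cancels and monotonicity bounds the boundary term by a constant, so that testing with truncations suffices. Both theorems are obtained in this way, and no regularity theorem is quoted in the proofs. Even the classical continuity of the individual states, which is needed only to define the objective, is verified in the Appendix.

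Several ingredients are borrowed. The weak limit of the boundary terms, their pointwise extreme values and the choice of the smallest suitable control value occur in Eppler and Unger (1997). The truncation method is that of Stampacchia (1965), combined with the differential inequality of Ladyzhenskaya and Ural'tseva (1968, Chapter 2). The recursion in Lemma 4.1 is a known root-finding device, called sphere tracing in Hart (1996). The Appendix uses the logarithmic substitution of Moser (1960); a regularity proof without iteration was given earlier by Tilli (2006).

## 2. Preliminaries

The control problem is

$$\Phi(w,u)=G(w)+H(u)=\min! \tag{1}$$

subject to

$$-\operatorname{div}(\mathcal A\nabla w)+a_0w=f\ \text{ in }\Omega,\qquad \mathcal A\nabla w\cdot\nu=b(w,u)\ \text{ on }\Gamma, \tag{2}$$

$$u\in\mathcal U^{ad}, \tag{3}$$

where $\nu$ is the outer unit normal. The following assumptions hold throughout.

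**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with Lipschitz boundary $\Gamma$.

**(A2)** $\mathcal U^{ad}=\{u\in L_\infty(\Gamma)\mid \alpha\le u\le\beta\text{ a.e.}\}$ with real numbers $\alpha<\beta$.

**(A3)** $G:C(\overline\Omega)\to\mathbb R$ is continuous, and $H:L_q(\Gamma)\to\mathbb R$ is convex and continuous, where $n-1<q<\infty$.

**(A4)** The matrix $\mathcal A$, which need not be symmetric, and the function $a_0\ge0$ are bounded and measurable. The form

$$a(w,v)=\int_\Omega(\mathcal A\nabla w\cdot\nabla v+a_0wv)\,dx$$

satisfies $a(v,v)\ge m\|v\|_{H^1(\Omega)}^2$ on $H^1(\Omega)$ for some $m>0$.

**(A5)** $b:\mathbb R^2\to\mathbb R$ is nonincreasing in its first argument, and $|b(s,y)-b(s',y')|\le L(|s-s'|+|y-y'|)$ for some $L>0$.

**(A6)** $f\in L_p(\Omega)$ with $p>n/2$.

These conditions cover the setting of Eppler and Unger, where the boundedness of $\Omega$ and the finiteness of $q$ are tacit. Their $C^1$ boundary, simple connectedness and Lipschitz coefficients are not needed.

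We use basic facts on Sobolev spaces over a bounded Lipschitz domain $D$. The embedding $W_t^1(D)\subset L_{nt/(n-t)}(D)$, $1\le t<n$, and the trace map $W_1^1(D)\to L_1(\partial D)$ are bounded. The maps from $H^1(D)$ to $L_2(D)$ and $L_2(\partial D)$ are compact. For $z\in H^1(D)$ and $k\ge 0$, the truncation

$$z_k=(z-k)^+$$

belongs to $H^1(D)$, has gradient $\chi_{\{z>k\}}\nabla z$, and commutes with the trace. Weak convergence is written "$\rightharpoonup$", and $c$ is a generic positive constant.

## 3. The weak solution of the state equation

A weak solution of (2) is a function $w\in H^1(\Omega)$ with

$$a(w,v)=\int_\Gamma b(w,u)v\,dS+\int_\Omega fv\,dx\qquad\text{for all }v\in H^1(\Omega). \tag{4}$$

A Lipschitz continuous, strongly monotone map from a real Hilbert space to its dual is bijective (Zeidler, 1990, Theorem 25.B). By (A4)–(A6), equation (4) thus has exactly one solution $w=K(u)$ for each $u\in\mathcal U^{ad}$. We call $\mathcal W^{ad}=K(\mathcal U^{ad})$ the set of admissible states. Taking $v=w$ and using $b(w,u)w\le b(0,u)w$, we see that $\mathcal W^{ad}$ is bounded in $H^1(\Omega)$.

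All our pointwise estimates come from the next lemma. Outside the Appendix only the case $t=1$, $\theta=1/(n+1)$ is used.

**LEMMA 3.1** *Let $D\subset\mathbb R^n$ be a bounded Lipschitz domain and $1\le t<n/(n-1)$. Put $\gamma=1/n+1/t>1$ and $\theta=1-1/\gamma$. If $z\in H^1(D)$ and $M>0$ satisfy*

$$\|z_k\|_{H^1(D)}^2\le M\|z_k\|_{W_t^1(D)}\qquad\text{for all }k\ge0, \tag{5}$$

*then $z\le cM^{1-\theta}\|z^+\|_{L_1(D)}^{\theta}$ a.e., where $c$ depends only on $D$ and $t$.*

**Proof:** Let $\mu(k)$ be the measure of $\{z>k\}$, and let $\varphi(k)=\int_Dz_k\,dx=\int_k^\infty\mu(s)\,ds$. By (5) and Hölder's inequality, $\|z_k\|_{H^1}\le cM\mu(k)^{1/t-1/2}$. The inequalities of Hölder and Sobolev now give

$$\varphi\le\mu^{1/n}\|z_k\|_{L_{n/(n-1)}}\le c\mu^{1/n}\|z_k\|_{W_1^1}\le c\mu^{1/n+1/2}\|z_k\|_{H^1}\le cM\mu^{\gamma}.$$

The function $\varphi$ is Lipschitz continuous with $\varphi'=-\mu$ a.e. As long as $\varphi>0$, we therefore have

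$$(\varphi^\theta)'=-\theta\varphi^{-1/\gamma}\mu\le-\theta(cM)^{\theta-1}\quad\text{a.e.}$$

Hence $\varphi$ vanishes at $k=\theta^{-1}(cM)^{1-\theta}\varphi(0)^\theta$. □

**THEOREM 3.1** *Under (A1)–(A6) there is a constant $c$ such that*

$$\|w-\tilde w\|_{L_\infty(\Omega)}\le c\,\|w-\tilde w\|_{L_1(\Omega)}^{1/(n+1)}\qquad\text{for all }w,\tilde w\in\mathcal W^{ad}. \tag{6}$$

**Proof:** Let $w=K(u)$, $\tilde w=K(\tilde u)$ and $z=w-\tilde w$. On the part of $\Gamma$ where $z>0$, assumption (A5) yields

$$b(w,u)-b(\tilde w,\tilde u)\le b(\tilde w,u)-b(\tilde w,\tilde u)\le L(\beta-\alpha).$$

We subtract the two state equations and test with $z_k$, $k\ge0$. Since $a_0\ge0$,

$$m\|z_k\|_{H^1}^2\le a(z_k,z_k)\le a(z,z_k)\le L(\beta-\alpha)\int_\Gamma z_k\,dS\le c\|z_k\|_{W_1^1}.$$

Lemma 3.1 with $t=1$ bounds $z$ from above. Exchanging $w$ and $\tilde w$ gives (6). □

**Remark 1:** The formulation (1) presupposes that $\mathcal W^{ad}\subset C(\overline\Omega)$. This is classical; see Nittka (2011, Theorem 3.14) for a stronger linear result. A direct proof from Lemma 3.1 is given in the Appendix. No modulus of continuity enters the next section.

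## 4. Existence of optimal solutions

We first describe the boundary terms which can be produced when the state is kept fixed. Put

$$\underline b(s)=\min_{\alpha\le y\le\beta}b(s,y),\qquad \overline b(s)=\max_{\alpha\le y\le\beta}b(s,y).$$

Both functions are Lipschitz continuous.

**LEMMA 4.1** *Assume (A1), (A2) and (A5). For every $w\in L_2(\Gamma)$,*

$$\{b(w,u)\mid u\in\mathcal U^{ad}\}=\{g\in L_2(\Gamma)\mid \underline b(w)\le g\le\overline b(w)\text{ a.e.}\}. \tag{7}$$

*In particular, this set is weakly sequentially compact in $L_2(\Gamma)$.*

**Proof:** The right-hand set contains the left-hand one. It is bounded, closed and convex, hence weakly sequentially compact. Given an element $g$ of it, define measurable functions by

$$u^0=\alpha,\qquad u^{i+1}=u^i+\frac1L\,|b(w,u^i)-g|. \tag{8}$$

For almost every fixed $x$, the intermediate value theorem gives a number $y\in[\alpha,\beta]$ with $b(w(x),y)=g(x)$. If $u^i(x)\le y$, the increment in (8) is at most $y-u^i(x)$ by (A5), and so $u^{i+1}(x)\le y$. Thus $u^i$ increases a.e. to some $u\in\mathcal U^{ad}$. Letting $i\to\infty$ in (8), we obtain $b(w,u)=g$. □

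The next lemma shows that it is enough to pass to the limit with the state frozen.

**LEMMA 4.2** *Assume (A1)–(A6), and let $u_j,u\in\mathcal U^{ad}$. If*

$$K(u_j)\rightharpoonup w\ \text{ in }H^1(\Omega)\qquad\text{and}\qquad b(w,u_j)\rightharpoonup b(w,u)\ \text{ in }L_2(\Gamma),$$

*then $w=K(u)$, and $K(u_j)\to w$ uniformly.*

**Proof:** The states $w_j=K(u_j)$ converge to $w$ strongly in $L_2(\Omega)$ and in $L_2(\Gamma)$. Since $|b(w_j,u_j)-b(w,u_j)|\le L|w_j-w|$, we have $b(w_j,u_j)\rightharpoonup b(w,u)$ in $L_2(\Gamma)$. Passing to the limit in (4) gives $w=K(u)$. Now (6) applies to $w_j$ and $w$. □

The two existence theorems differ only in the choice of $u$. In the affine case it is the weak limit of the controls.

**THEOREM 4.1** *Assume (A1)–(A6) and $b(s,y)=b_1(s)y+b_2(s)$. If $u_j,u\in\mathcal U^{ad}$ and $u_j\rightharpoonup u$ in $L_q(\Gamma)$, then $K(u_j)\to K(u)$ in $C(\overline\Omega)$. Moreover, problem (1)–(3) has an optimal solution.*

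**Proof:** Being uniformly bounded, the $u_j$ also converge weakly in $L_2(\Gamma)$. By (A5) we have $|b_1|\le L$, so $b(w,u_j)\rightharpoonup b(w,u)$ for every $w\in L_2(\Gamma)$. Each subsequence of $K(u_j)$ has a further subsequence converging weakly in $H^1(\Omega)$, and by Lemma 4.2 the latter tends uniformly to $K(u)$. This proves the first assertion.

The set $\mathcal U^{ad}$ is weakly sequentially compact in $L_q(\Gamma)$, so there is a minimizing sequence with $u_j\rightharpoonup u\in\mathcal U^{ad}$. Then $G(K(u_j))\to G(K(u))$, and $H(u)\le\liminf H(u_j)$ because $H$ is convex and continuous. Hence $u$ is optimal. □

For general $b$ the control comes from Lemma 4.1. This is the main result.

**THEOREM 4.2** *Under (A1)–(A6) the set $\mathcal W^{ad}$ is compact in $C(\overline\Omega)$. Consequently, if $H=0$, problem (1)–(3) has an optimal solution.*

**Proof:** Let $u_j\in\mathcal U^{ad}$. Along a subsequence, $K(u_j)\rightharpoonup w$ in $H^1(\Omega)$. By Lemma 4.1, along a further subsequence, $b(w,u_j)\rightharpoonup b(w,u)$ for some $u\in\mathcal U^{ad}$. By Lemma 4.2, $K(u_j)\to K(u)$ uniformly. Thus the nonempty set $\mathcal W^{ad}$ is compact, and $G$ attains its minimum on it. □

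## 5. Concluding remarks

The same proofs work if $G$ is only lower semicontinuous. One may also require the state to lie in a closed subset of $C(\overline\Omega)$, provided that some admissible state does.

The brevity of the argument rests on two features of the problem. The boundary term is scalar, so its possible values form an interval. It is also monotone in the state and the controls are bounded, so (6) holds without any previous pointwise bound on the states. We make no claim about systems, or about a nonzero $H$ when $b$ is not affine in the control.

## Appendix. Continuity of the states

We prove the classical fact in Remark 1. Let $w=K(u)$ and $e(w,v)=\int_\Omega\mathcal A\nabla w\cdot\nabla v\,dx$. Note that (A4) implies $\mathcal A\xi\cdot\xi\ge m|\xi|^2$ a.e. To see this, insert $\eta\cos(\tau\xi\cdot x)$ and $\eta\sin(\tau\xi\cdot x)$ with $\eta\in C_0^\infty(\Omega)$, add, divide by $\tau^2$ and let $\tau\to\infty$.

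*Step 1: boundedness.* As $p>n/2$, we can fix $t\in[1,n/(n-1))$ with $W_t^1(\Omega)\subset L_{p'}(\Omega)$, where $1/p+1/p'=1$. Where $\pm w>0$, we have $\pm b(w,u)\le|b(0,u)|\le c$. Testing (4) with $(\pm w-k)^+$ therefore gives (5) for $z=\pm w$. So $w$ is bounded, and (4) implies

$$|e(w,v)|\le c\|v\|_{W_t^1(\Omega)}\qquad\text{for all }v\in H^1(\Omega). \tag{9}$$

It remains to show that the essential upper and lower limits of $w$ agree at each $x_0\in\overline\Omega$. Their common value is then a continuous representative. We call their difference the oscillation at $x_0$.

*Step 2: removal of the data.* Let $V_r$ consist of the functions in $H^1(\Omega)$ which vanish outside the ball $B_r(x_0)$. By the inequalities of Hölder and Sobolev, $\|v\|_{L_2}\le o(1)\|v\|_{H^1}$ on $V_r$ as $r\to0$. Hence $e(v,v)\ge\frac m2\|v\|_{H^1}^2$ on $V_r$ for small $r$. The Lax–Milgram theorem gives $h\in V_r$ with $e(h,v)=e(w,v)$ for all $v\in V_r$.

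Testing with $(\pm h-k)^+$ and using (9) and Lemma 3.1, we get

$$\|h\|_{L_\infty}\le c\|h\|_{L_1}^\theta\le c\,(r^n\|h\|_{L_\infty})^\theta$$

with $c$ independent of $r$. Thus $\|h\|_{L_\infty}\to0$ as $r\to0$. It suffices to show, for fixed small $r$, that $y=w-h$ has oscillation zero at $x_0$. This function satisfies $e(y,v)=0$ for all $v\in V_r$.

*Step 3: the logarithm.* Suppose the oscillation is positive. After an affine change of $y$, its essential lower and upper limits at $x_0$ are $0$ and $1$. Move $x_0$ to the origin and, if $x_0\in\Gamma$, flatten the boundary by a bi-Lipschitz chart.

Let $N\ge1$ and $\varepsilon=\exp(-N)$. After a dilation, $-\varepsilon/2\le y\le1+\varepsilon/2$ on $D$, the ball or half-ball of radius $2$. Moreover, $\int_D\mathcal A\nabla y\cdot\nabla v\,dx=0$ for all $v\in H^1(D)$ vanishing for $|x|>3/2$. Here $\mathcal A$ denotes the transformed matrix. Its bound and ellipticity constant do not depend on $N$, and neither do the constants below.

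The function $\ell=-\log(y+\varepsilon)$ satisfies $-1\le\ell\le N+1$. For bounded $v$ as above, the test function $v/(y+\varepsilon)$ gives

$$\int_D\mathcal A\nabla\ell\cdot\nabla v\,dx+\int_Dv\,\mathcal A\nabla\ell\cdot\nabla\ell\,dx=0. \tag{10}$$

Take $v=\eta^2$, with a fixed cut-off function $\eta$ equal to $1$ on $D_1=D\cap\{|x|<1\}$. The Cauchy–Schwarz inequality gives $\|\nabla\ell\|_{L_2(D_1)}\le c$. By Poincaré's inequality, $\|\ell-\bar\ell\|_{L_1(D_1)}\le c$, where $\bar\ell$ is the mean over $D_1$.

Now let $z=\ell-\bar\ell-(N+2)|x|$. Then $z\le0$ outside $D_1$, so $\|z^+\|_{L_1(D)}\le c$. Taking $v=z_k$ in (10) and dropping the nonnegative second term gives $\|\nabla z_k\|_{L_2}^2\le cN\|\nabla z_k\|_{L_1}$. Since also $z_k\le N+2$, condition (5) holds with $t=1$ and $M=cN$. The essential upper limit of $z$ at the origin is $N-\bar\ell$, so Lemma 3.1 yields

$$N-\bar\ell\le cN^{n/(n+1)}.$$

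The same holds for $\ell^*=-\log(1-y+\varepsilon)$. At each point one of $y$ and $1-y$ is at least $1/2$, whence $\ell+\ell^*\le N+2$. Adding the two estimates gives $N-2\le cN^{n/(n+1)}$, which is false for large $N$. □

## References

EPPLER, K. and UNGER, A. (1997) Boundary control of semilinear elliptic equations – existence of optimal solutions. *Control and Cybernetics*, **26**, 2.

FILIPPOV, A. F. (1962) On certain questions in the theory of optimal control. *J. SIAM Control Ser. A*, **1**, 76-84.

HART, J. C. (1996) Sphere tracing: a geometric method for the antialiased ray tracing of implicit surfaces. *The Visual Computer*, **12**, 527-545.

KENNE, C., MOPHOU, G. and WARMA, M. (2023) Optimal control of a class of semilinear fractional elliptic equations. arXiv:2304.13853.

LADYZHENSKAYA, O. A. and URAL'TSEVA, N. N. (1968) *Linear and Quasilinear Elliptic Equations.* Academic Press, New York.

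MOSER, J. (1960) A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. *Comm. Pure Appl. Math.*, **13**, 457-468.

NITTKA, R. (2011) Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. *J. Differential Equations*, **251**, 860-880. Cited from arXiv:0906.5285.

STAMPACCHIA, G. (1965) Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, **15**, 1, 189-257.

TILLI, P. (2006) Remarks on the Hölder continuity of solutions to elliptic equations in divergence form. *Calc. Var. Partial Differential Equations*, **25**, 395-401.

ZEIDLER, E. (1990) *Nonlinear Functional Analysis and its Applications II/B.* Springer, New York.
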